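# Identification at the Zero Lower Bound under Rational Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** I show that the zero lower bound (ZLB) on interest rates identifies the whole structure of a linear rational expectations model. Agents who foresee the bound behave nonlinearly even when rates are positive, and this separates their equations from the central bank's. Under rank conditions that hold generically, the data determine the policy rule, the private-sector equations and the efficacy of unconventional policy. The shadow rate need not be observed, and no external instruments, sign restrictions or recursive ordering are used. Without expectations, the same model only bounds the efficacy of unconventional policy. Without the bound, it identifies neither the rule nor the private-sector equations.

## 1. Introduction

The zero lower bound (ZLB) on nominal interest rates confronts central banks with two empirical questions: what interest rate policy does, and how well asset purchases and forward guidance can replace it. Mavroeidis (2021) showed that the bound itself is informative about both. In his censored and kinked structural vector autoregression (CKSVAR), the effects of a policy shock are point identified if unconventional policy has no effect on impact. Otherwise those effects, and the efficacy of unconventional policy, are only bounded.

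The CKSVAR has no forward-looking terms. To derive it from a New Keynesian model, Ikeda et al. (2024) suppose that agents always expect the bound to stop mattering next period. Restoring rational expectations might seem to make identification harder, because expectations are a classic source of observational equivalence (Sargent, 1976; Sims, 1980; Beyer and Farmer, 2008; Cochrane, 2011). This paper shows that the opposite is true. With rational expectations and an occasionally binding constraint, the whole structure is generically point identified.

The reason is easy to describe. In a linear economy, forecasts are linear in the state, so a forward-looking equation cannot be told apart from a backward-looking one, or from a policy rule. With a ZLB, agents attach some probability to reaching the bound, and their forecasts are nonlinear even while the interest rate is positive. Every equation that contains a forecast inherits this curvature. A reaction function that responds to current and past outcomes does not. It is then the only combination of the model's equations that is linear away from the bound, which identifies it. The policy shock, the private-sector equations and the effects of unconventional policy follow.

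A proof must show that the curvature cannot cancel, in an equilibrium that has no closed form and in which the shadow rate is a latent state variable. The main step is a continuation result: a linear relation among forecasts that holds away from the bound must be a combination of the structural equations, up to terms in the shadow rate.

Theorem 1 uses this to characterize observational equivalence completely, for any number of variables, leads and lags, and for a class of unknown shock distributions. Its corollaries give point identification, and a necessary and sufficient condition for identification of the policy rule. Theorem 2 allows autoregressive shocks and covers the model of Ikeda et al. (2024) under fully rational expectations. Theorem 3 allows arbitrary ARMA shocks and arbitrary equilibrium selection when unconventional policy is measured up to scale.

The closest earlier work, besides Mavroeidis (2021) and Aruoba et al. (2022), is Duffy and Mavroeidis (2026). Building on Matzkin (2008) and Berry and Haile (2018), they prove that nonlinear SVARs with fully observed variables are identified up to an orthogonal matrix, so that the usual identifying restrictions are still needed. The first step of my proofs is a result of that type on the region of positive rates. The later steps deal with censoring, separate expectations from other terms, and show that rational expectations select the policy shock.

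Al-Sadoon and Zwiernik (2019) characterize observational equivalence in linear rational expectations models. McKay and Wolf (2023) obtain policy counterfactuals from identified policy news shocks, and Beraja (2023) obtains them from restrictions on the structural equations. Here the bound supplies the missing information. The effect of ZLB risk on behavior at positive rates is known from quantitative models (Hills, Nakata and Schmidt, 2019). I also borrow the idea that nonlinear feedback aids closed-loop identification (Gustavsson, Ljung and Söderström, 1977), the algebra of left prime polynomial matrices (Willems, 1991), and the use of completeness (Newey and Powell, 2003).

Section 2 explains the argument in a bivariate model. Section 3 gives the general results, and Section 4 applies them to the New Keynesian model. All proofs are in the Appendix.

## 2. Simultaneous equations model with expectations

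Let $\pi_t$ be inflation, $r_t$ the policy rate and $r_t^*$ the shadow rate. Consider

$$\pi_t=c_1+\delta E_t\pi_{t+1}+\alpha\pi_{t-1}+\beta(r_t-\lambda\nu_t)+\sigma_1\varepsilon_{1t},\tag{1}$$

$$r_t^*=c_2+\gamma\pi_t+\rho r_{t-1}^*+\sigma_2\varepsilon_{2t},\tag{2}$$

$$r_t=\max(r_t^*,0),\qquad \nu_t=r_t-r_t^*,\tag{3}$$

with independent standard Normal shocks. The *gap* $\nu_t$ is the amount of easing that the bound prevents, and it is not observed. The parameter $\lambda$ is the efficacy of unconventional policy: the effective stance $r_t-\lambda\nu_t$ equals $r_t$ when $\lambda=0$ and $r_t^*$ when $\lambda=1$. With $\delta=\alpha=\rho=0$, this is the static model of Mavroeidis (2021). As in an SVAR, the econometrician does not know which lags are excluded from which equation.

### 2.1 Identification

Without the bound, $E_t\pi_{t+1}$ is an affine function of $(\pi_t,r_t)$. It can be substituted out, the two equations can be rotated, and any value of $\delta$ can be put back. None of $\beta,\gamma,\delta$ is identified.

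With the bound and $\delta=0$, the kink identifies one coefficient,

$$\widetilde\beta=\frac{(1-\lambda)\beta}{1-\lambda\beta\gamma}.$$

Together with the error covariance, this confines $(\beta,\lambda)$ to a curve, which is the identified set of Mavroeidis (2021).

Now let $\delta\neq0$ and $\lambda\neq1$. Between periods with positive rates, the transition density reveals $(\varepsilon_{1t},\varepsilon_{2t})$, as functions of the data, up to a rotation. Any rival policy shock is therefore a combination of the two true shocks. If it puts weight on $\varepsilon_{1t}$, it contains the forecast $E_t\pi_{t+1}$, and it can be the residual of a linear rule only if that forecast is affine on the half-plane $r_t>0$.

Suppose it were. The forecast is a Gaussian average of next period's decision rule, and the current state shifts the center of the average. Such averages determine the function being averaged. The decision rule for inflation would then be affine everywhere, including at the bound, which should be impossible when the bound matters.

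Corollary 1 below makes this precise. If $\alpha,\beta,\gamma,\delta,\rho$ are nonzero and $\lambda\ne1$, every parameter of (1)–(2) is identified.

## 3. Rational expectations model with an occasionally binding constraint

Let $y_t$ be a vector of $k-1\geq1$ unconstrained variables, let $r_t,r_t^*,\nu_t$ satisfy (3), and write

$$Y_t=(y_t',r_t)',\qquad Z_t=(y_t',r_t^*)',\qquad X_t=(y_t',r_t,\nu_t)'.$$

Only $Y_t$ is observed. The model is

$$\sum_{j=-p}^{q}A_jE_tX_{t+j}=c+u_t,\tag{4}$$

where $p\ge1$, each $A_j$ is $k\times(k+1)$, and $E_tX_{t+j}=X_{t+j}$ for $j\le0$. Let $F$ be the lead operator and $A(F)=\sum_jA_jF^j$. A superscript $Y$ denotes the first $k$ columns of a matrix.

Throughout, the last column of $A_0$ is nonzero and the last column of $A_j$ is zero for $j\ge1$. The second requirement costs little, because the reaction function can be used to substitute out expected future gaps. The case $q=0$ is the CKSVAR.

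Until Section 3.2, $u_t=\varepsilon_t$ is i.i.d. and independent of the past. It has mean zero, identity covariance and an unknown density $\phi$ that is positive and real analytic. Define

$$s_t=(Z_t,\dots,Z_{t-p+1}),\qquad w_t=(Z_{t-1},\dots,Z_{t-p+1}),\qquad v_t=u_t-A_{-p}X_{t-p}.$$

The shock and the oldest lag enter (4) only through $v_t$. An *equilibrium* is a Lipschitz decision rule $Z_t=f(v_t,w_t)$ that solves (4) from every initial state and has a stationary distribution with finite variance. Expectations are exact conditional expectations under this rule.

A *structure* is a collection $(A,c,\phi,f)$. Two structures are *observationally equivalent* if their stationary processes $\{Y_t\}$ have the same law.

Existence of $f$ takes the place of the coherency condition of the CKSVAR. Uniqueness is not needed. To state a sufficient condition, let $\bar a(F)=\sum_i\bar a_iF^i$ be the sum of the last two columns of $A(F)$, so that $A(F)X_t=A^Y(F)Z_t+\bar a(F)\nu_t$.

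**Proposition 1.** *Suppose $A^Y(F)=U(F)V(F^{-1})$, where $U$ and $V$ are matrix polynomials that are nonsingular on the closed unit disc. Write $U(z)^{-1}=\sum_nU^{(n)}z^n$ and $V(z)^{-1}=\sum_jV^{(j)}z^j$, and let $e_k$ be the last unit vector of $\mathbb R^k$. An equilibrium exists if*

$$\theta:=\sum_{i,j,n}\big|e_k'V^{(j)}U^{(n)}\bar a_i\big|<1.$$

The factorization is the usual determinacy condition for the model without the bound (Onatski, 2006). The inequality limits the feedback from the gap to the shadow rate. Both survive small changes in the coefficients. In (1)–(3), with $|\delta|+|\alpha|<1$ and $|\rho|<1$, they hold for every $\lambda\in[0,1]$ if $|\beta|$ is small enough.

### 3.1 Identification

The following assumptions apply to the true structure only.

**Assumption 1.** (i) $A_{-p}^Y$ is nonsingular. (ii) $A(\mu)$ has rank $k$ for every complex $\mu\neq0$.

**Assumption 2.** If $g$ is Lipschitz and $E\,g(\varepsilon_t+m)=0$ for all $m$ in a nonempty open set, then $g=0$.

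Assumption 1(i) says that the lags can shift every equation. Assumption 1(ii) says that the bound matters for every dynamic mode of the economy. It holds generically, since a $k\times(k+1)$ matrix loses rank only where all its maximal minors vanish together. It fails when the ZLB is irrelevant, because the last two columns of $A$ are then proportional and the rank drops at the roots of $\det A^Y$.

Assumption 2 holds for Normal shocks. It also holds for the sum of a nondegenerate Normal vector and an independent vector with finite moments of all orders and a nowhere zero characteristic function. In both cases $m\mapsto E\,g(\varepsilon_t+m)$ is analytic, so it vanishes everywhere, and taking Fourier transforms gives $g=0$.

Let $D_\kappa=\operatorname{diag}(I_k,\kappa)$.

**Theorem 1.** *Let $(A,c,\phi,f)$ satisfy Assumptions 1 and 2. A coefficient matrix $\widetilde A$, with $p$ lags and any finite number of leads, belongs to an observationally equivalent structure if and only if*

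$$\widetilde A(F)D_\kappa=C(F)A(F)\tag{5}$$

*for some $\kappa>0$ and some matrix polynomial $C(F)$ with $C(0)$ orthogonal. In that structure the intercept is $C(1)c$, the shocks are distributed as $C(0)\varepsilon_t$, and the gap is $\kappa\nu_t$.*

So there are only three ways to change the model without changing the data. One can rotate the equations, add to them the expected values of future equations, or change the units of the negative shadow rate.

To distinguish policy from private behavior, say that $A$ is in *standard form* if:

- the last equation is a reaction function that has no leads and is solved for $r_t^*$, so that its coefficients on $(r_t,\nu_t)$ are $(1/\sigma,-1/\sigma)$ for some $\sigma>0$;
- the first $k-1$ equations, those of the private sector, have leads only in $y$.

All other coefficients on current and lagged variables are free. Let $\Lambda$ be the $(k-1)\times(k-1)$ matrix of private-sector coefficients on $E_ty_{t+q}$.

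**Corollary 1.** *Under Assumptions 1 and 2, suppose that $A$ is in standard form, $q\ge1$ and $\Lambda$ is nonsingular. Every observationally equivalent structure in standard form with $p$ lags and $q$ leads satisfies*

$$\widetilde A=\operatorname{diag}(O_1,1)\,A$$

*for a constant orthogonal matrix $O_1$.*

**Corollary 2.** *Under Assumptions 1 and 2, suppose that $A$ is in standard form. The reaction function is identified among all structures in standard form with $p$ lags if and only if the only polynomial row vectors $b(F)$ for which $b(F)A(F)$ has no leads are the constant multiples of $e_k'$.*

*Remarks.*

1. The matrix $O_1$ only recombines the private-sector equations. Corollary 1 therefore identifies the reaction function, the policy shock and its impulse responses in every state. It also identifies the set of equilibria under any other policy rule, including rules that announce future rates.

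2. The coefficients on the gap are identified equation by equation and lag by lag, up to $O_1$. If the private sector responds to $r_t-\lambda\nu_t$ with a nonzero coefficient, then $\lambda$ is point identified.

3. Mavroeidis (2021) writes efficacy as a product $\xi=\lambda\zeta$, where $\zeta$ rescales the reaction function at the bound. My $\lambda$ is his $\xi$. Splitting it into two factors amounts to choosing $\kappa$, which Theorem 1 shows the data cannot do.

4. When $q=0$, every constant $b$ qualifies in Corollary 2, so the rule is not identified. The rotation and the scale $\kappa$ account for the $k(k-1)/2+1$ missing restrictions of the CKSVAR.

5. Under the conditions of Corollary 1, the reaction function is recovered from the transition density between periods of positive rates alone. Step 1 of the proof of Theorem 1 uses nothing else. By Lemmas 4 and 5, the policy shock is, up to scale, the only combination of shocks that is affine in the data there.

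### 3.2 Serially correlated shocks

Persistent shocks are central to the arguments of Sims (1980) and Cochrane (2011), so I now allow for them. First let $p=1$ and

$$u_t=Nu_{t-1}+\varepsilon_t,\qquad NA_{-1}=0,\tag{6}$$

where $N$ is stable and $\varepsilon_t$ is i.i.d. standard Normal. For diagonal $N$, this says that each equation may have either a lag or an autoregressive shock.

An equilibrium is now a rule $Z_t=f(v_t)$ as before, with the added requirement that $f$ is *invertible*, meaning that it has a Lipschitz inverse on $\mathbb R^k$. Proposition 1 still gives a Lipschitz rule. That rule is invertible for small $\bar a$ if its linear counterpart is.

Put $H(F)=A(F)-A_{-1}F^{-1}$ and $M(F)=NH(F)-A_{-1}$. Then (4) and (6) become

$$E_t[H(F)X_t]=(I-N)c+E_{t-1}[M(F)X_{t-1}]+\varepsilon_t.$$

**Theorem 2.** *Let $A$ be in standard form with $q\geq1$. Suppose that Assumption 1(ii) holds and that $\Lambda$ and $(NA_0-A_{-1})^Y$ are nonsingular. Every observationally equivalent structure of the form (4), (6), in standard form with $q$ leads, satisfies*

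$$\widetilde H=\operatorname{diag}(O_1,1)\,H,\qquad \widetilde M=\operatorname{diag}(O_1,1)\,M$$

*for a constant orthogonal matrix $O_1$.*

In particular, the contemporaneous coefficients of the policy rule and the efficacy of unconventional policy remain point identified, with the shadow rate unobserved.

Second, suppose that a positive multiple of $\nu_t$ is observed, for instance through the central bank's balance sheet. In the CKSVAR, this leaves the identification problem unchanged (Mavroeidis, 2021, Section 2). Here it allows the assumptions on distributions and decision rules to be dropped.

Call a solution of (4), with $p\geq0$, a *general equilibrium process* if:

- $X_t$ is stationary, square integrable and adapted to the agents' information;
- $E_t[\tau(F)u_t]=0$ for some nonzero scalar polynomial $\tau$;
- the last element of $u_t$ has unit variance and is uncorrelated with the others.

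This admits vector ARMA shocks of unknown order with martingale difference innovations. It also admits news shocks, sunspots and bounded shocks. Let $\mathcal I_t$ be the history of $X_t$.

**Theorem 3.** *Consider a general equilibrium process for which $A$ is in standard form, $q\ge1$, $\Lambda$ is nonsingular and Assumption 1 holds. Suppose that*

$$\text{the elements of }E(X_{t+n}\mid\mathcal I_t),\ n\ge0,\text{ span an infinite-dimensional space.}\tag{7}$$

*Any other such process, in standard form with the same $p$ and $q$, that has the same law of $\{X_t\}$ up to a positive rescaling of the gap, satisfies $\widetilde A=\operatorname{diag}(K,1)A$ for a constant matrix $K$. Only the first process needs to satisfy the rank conditions.*

*Condition (7) holds if $X_t$ is ergodic and, for $x=r$ or $x=\nu$, we have $Ex_t>0$ and*

$$\Pr\Big(\max_{j\le n}E(x_{t+j}\mid\mathcal I_t)<\eta\Big)>0\quad\text{for all }n\geq0\text{ and }\eta>0.$$

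The last condition says that the economy is sometimes expected to stay at the bound, or away from it, for a long time. If the rival private-sector equations are linearly independent, then $K$ is nonsingular and efficacy is again point identified.

## 4. Application

Consider the three-equation New Keynesian model in the output gap $x_t$ and inflation:

$$\begin{aligned}
x_t&=E_tx_{t+1}-\varsigma\,(r_t-\lambda\nu_t-E_t\pi_{t+1}-r^n)+u_{1t},\\
\pi_t&=\delta E_t\pi_{t+1}+\varpi x_t+u_{2t},\\
r_t^*&=c_3+\rho\,(r_{t-1}-\lambda\nu_{t-1})+\gamma_\pi\pi_t+\gamma_xx_t+u_{3t}.
\end{aligned}$$

Here $\varsigma,\delta,\varpi>0$ and $\gamma_\pi,\gamma_x\ge0$. The shocks are independent Gaussian autoregressions with coefficients $n_1,n_2,n_3$, and $n_1n_2\neq0$. Each equation can be divided by its innovation standard deviation without affecting any rank condition.

I consider two versions. With $\rho\neq0$ and $n_3=0$, this is the model of Ikeda et al. (2024), with their Taylor-rule rate as $r_t^*$ and their combined efficacy parameter as $\lambda$. With $\rho=0$ and $n_3\ne0$, it has the persistent policy shock emphasized by Cochrane (2011). Both satisfy $NA_{-1}=0$.

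The conditions of Theorem 2 can be checked by hand.

- The matrix $\Lambda$ is triangular, with determinant $\delta$.
- In the columns of $A(\mu)$ for $(r,\nu)$, the first and third equations form a block with determinant $\varsigma(\lambda-1)$ for every $\mu\ne0$. The Phillips curve is zero in those columns and has the nonzero entry $-\varpi$ elsewhere. So Assumption 1(ii) holds whenever $\lambda\ne1$.
- The determinant of $(NA_0-A_{-1})^Y$ is $n_1n_2\rho$ in the first version, and $n_1n_2n_3\{1+\varsigma(\varpi\gamma_\pi+\gamma_x)\}$ in the second.

Hence $\gamma_\pi$, $\gamma_x$ and $\lambda$ are globally identified in any invertible equilibrium with $\lambda\ne1$. This is so even against rivals that drop the model's cross-equation restrictions and its exclusion restrictions on current variables.

The existence of such an equilibrium is a real requirement. Here $\bar a$ is proportional to $1-\lambda$. If the linear model is determinate and invertible, Proposition 1 therefore gives existence for $\lambda$ in an interval around one. When unconventional policy is weak and shocks are large, equilibria can fail to exist (Ascari and Mavroeidis, 2022).

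## 5. Conclusion

In a backward-looking model, the ZLB bounds the effects of monetary policy. When agents anticipate it, it generically identifies the policy rule, the private-sector equations and the efficacy of unconventional policy. It thereby identifies the consequences of policies that have never been tried.

These are population results, and they maintain that the bound is the only source of nonlinearity. Identification will be weak when the risk of reaching the bound is small, and inference in that case remains to be developed. I have also not treated a latent shadow rate together with shocks of arbitrary serial correlation.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Fix integrable initial values $(u_0,s_{-1})$, known at date 0. Consider adapted processes $(Z_t)_{t\ge0}$ with $\sup_tE|Z_t|<\infty$. On such processes, the map $W_t\mapsto E_tW_{t+1}$ has norm at most one. So (4), for $t\ge0$, is equivalent to

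$$V(F^{-1})Z_t=\sum_{n\ge0}U^{(n)}E_t\big[c+u_{t+n}-\bar a(F)\nu_{t+n}\big].$$

Inverting $V$ expresses $Z_t$ as a term that is affine in the initial values and shocks, minus

$$\sum_{j=0}^t\sum_{n,i}V^{(j)}U^{(n)}\bar a_i\,E_{t-j}\nu_{t-j+n+i}.$$

Since $\nu_t$ is a 1-Lipschitz function of $r_t^*$, the last row defines a contraction with modulus $\theta$. There is thus a unique solution, and it is Lipschitz in the initial values.

The initial values enter (4) only through $(v_0,w_0)$. For deterministic initial values, therefore, $Z_0=f(v_0,w_0)$ with $f$ Lipschitz. The successive approximations are the same Borel functions of the initial values and later shocks whether or not the initial values are random. So the formula also holds for random initial values, and restarting at date $t$ gives $Z_t=f(v_t,w_t)$.

The same contraction, applied to square-integrable stationary functions of current and past shocks, gives a stationary solution. By uniqueness it obeys the same rule.

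Under (6) the argument is unchanged, because $Nu_0=Nv_0$. The rule $f$ differs from the linear rule obtained at $\bar a=0$ by a function whose Lipschitz constant tends to zero with $\bar a$. This gives the claim about invertibility in Section 3.2. ∎

### A.2 Preliminary results

This subsection covers the settings of Theorems 1 and 2 together, with $N=0$ in the first.

Write $X_t=\chi(Z_t)$, and let $\nu(Z)$ be the gap at $Z$. Let $\mathcal N=\{Z:r^*>0\}$. A state is written $(Z,w)$ to single out its newest entry and $(w,\zeta)$ to single out its oldest. Let $S_i$ be the set of states whose $i$ oldest entries lie in $\mathcal N$. Thus $S_0$ contains all states and $S_p=\mathcal N^p$.

Let $Pg(s)=E[g(s_{t+1})\mid s_t=s]$. This operator preserves Lipschitz functions. A *row* is a $1\times(k+1)$ Laurent polynomial $d=\sum_jd_jF^j$, and $e_\nu$ is the constant row that selects $\nu$. If $d$ has no power below $F^{1-p}$, define

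$$[d](s)=\sum_jd_jE(X_{t+j}\mid s_t=s).$$

Then $[d]$ is Lipschitz and $P[d]=[Fd]$. The same notation applies to matrices, row by row.

Set

$$H=A-A_{-p}F^{-p},\qquad G=(F-N)A,\qquad h=[H]-c.$$

The model says that $h(f(v,w),w)=v$. Moreover $v_t=m(Z_{t-p})+\varepsilon_t$, where $m(\zeta)=-A_{-p}\chi(\zeta)$ in Theorem 1 and $m(\zeta)=Nh(\zeta)-A_{-1}\chi(\zeta)$ in Theorem 2. I use three facts.

(a) The map $f(\cdot,w)$ is injective. Its range is open by invariance of domain, and closed because $h$ is continuous. So it is a bi-Lipschitz bijection with inverse $h(\cdot,w)$. The density of $Z_{t+1}$ given $s_t=(w,\zeta)$ is

$$\phi\big(h(Z,w)-m(\zeta)\big)J(Z,w),\tag{8}$$

where the Jacobian $J$ is positive almost everywhere. Every finite stretch of the process $Z_t$ therefore has an almost everywhere positive density. Continuous functions of the state that agree almost surely on an open set agree throughout it.

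(b) The function $[G]$ is constant. The lowest power in $G$ is $F^{1-p}$, and the first $k$ columns of its coefficient are nonsingular. That coefficient is $A_{-p}$ in Theorem 1 and $A_{-1}-NA_0$ in Theorem 2.

(c) The set $m(\mathcal N)$ is open. In Theorem 1 this follows from Assumption 1(i). In Theorem 2, write $G=G_0+FG_1$. Then $G_0\chi(\zeta)$ equals a constant minus $P[G_1](\zeta)$, which depends on $\zeta$ only through $m(\zeta)$. By (b), $m$ is injective on $\mathcal N$, and invariance of domain applies.

**Lemma 1.** *Let $g$ be Lipschitz and fix $w$. If $Pg(w,\zeta)$ equals the same constant for all $\zeta\in\mathcal N$, then $g(Z,w)$ equals that constant for all $Z$.*

*Proof.* We have $Pg(w,\zeta)=E\,g\big(f(m(\zeta)+\varepsilon_t,w),w\big)$. Apply (c) and Assumption 2, and use the fact that $f(\cdot,w)$ is onto. ∎

**Lemma 2.** *The forecasts $E_t\nu_{t+n}$, $n\ge0$, span an infinite-dimensional space.*

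*Proof.* For $0\le j<p$, let $\ell_j$ be the function of the state with $\ell_j(s_t)=\nu_{t-j}$. Suppose that $\mathcal V=\operatorname{span}\{P^n\ell_0:n\geq0\}$ is finite dimensional. By Lemma 1, $P$ is injective on Lipschitz functions, so it maps $\mathcal V$ onto itself.

If $\ell_j\in\mathcal V$ and $j<p-1$, then $\ell_j=Pg$ for some $g\in\mathcal V$. Also $\ell_j=P\ell_{j+1}$, so $\ell_{j+1}=g\in\mathcal V$. By induction $\ell_{p-1}\in\mathcal V$, and hence $\ell_{p-1}=Pg$ for some Lipschitz $g$.

But $\ell_{p-1}(w,\zeta)=0$ for all $\zeta\in\mathcal N$. Lemma 1 gives $g=0$, so $\ell_{p-1}=0$, which is false. ∎

The next lemma applies to any stationary integrable process $X_t$. Call a row $d$ a *relation* if

$$E[\tau(F)d(F)X_t\mid\mathcal I_t]=0$$

for some nonzero scalar polynomial $\tau$. By stationarity and iterated expectations, this equality survives multiplication of $\tau$ by any polynomial. It follows that relations are closed under addition and under multiplication by Laurent polynomials. Also, $d$ is a relation whenever a nonzero scalar Laurent polynomial times $d$ is one.

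**Lemma 3.** *Suppose that the rows of $A$ are relations and that Assumption 1(ii) and (7) hold. Then every relation equals $b(F)A(F)$ for a Laurent polynomial row vector $b$.*

*Proof.* Suppose a relation $d$ lies outside the row space of $A$ over the field of rational functions. Stacking $A$ and $d$ gives a square matrix with nonzero determinant. Multiplying by its adjugate shows that every unit row is a relation. The forecasts of each element of $X_t$ then satisfy a linear recursion in the horizon, contrary to (7).

So $d=bA$ with $b$ rational. If $b$ had a pole at some $\mu\neq0$, its leading coefficient there would be a nonzero left null vector of $A(\mu)$. Assumption 1(ii) rules this out. ∎

**Lemma 4 (continuation).** *Let $d$ be a row with no power below $F^{1-p}$. If $[d]$ is constant on $S_p$, then*

$$d=b(F)G+\sum_{j=0}^{p-1}\omega_jF^{-j}e_\nu$$

*for a polynomial row vector $b$ and scalars $\omega_j$.*

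*Proof.* I show by induction on $i$ that if $[d]$ is constant on $S_i$, the representation holds with $\omega_j=0$ for $j<p-i$.

Let $i=0$. Then $d$ is a relation, with $\tau=F-1$. So are the rows of $G$, and so are those of $A$, since $\det(F-N)A=\operatorname{adj}(F-N)G$. Lemmas 2 and 3 give $d=b_0A$ for a Laurent polynomial $b_0$.

Choose $n\geq0$ so that $F^nb_0$ is a polynomial, and divide:

$$F^nb_0=b_1(F)(F-N)+b_2,$$

with $b_2$ constant. Then $b_2FA=F^{n+1}d-Fb_1G$. Hence $[b_2FA](s_t)=b_2(c+Nu_t)$ is constant. Since $u_t$ has nonsingular variance, $b_2N=0$, and so $b_2A=F^{-1}b_2G$.

Thus $d=bG$ for a Laurent polynomial $b$. By (b), a negative power in $b$ would produce a power below $F^{1-p}$ in $d$. So $b$ is a polynomial.

Now let $i\ge1$. By (b), there are a constant vector $b_3$ and a scalar $\omega$ such that

$$d=b_3G+\omega F^{1-p}e_\nu+Fd_1,$$

where $d_1$ has no power below $F^{1-p}$. On $S_i$, the function $[G]$ is constant and $[F^{1-p}e_\nu]$ is zero. So $P[d_1]$ is constant on $S_i$.

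If the $i-1$ oldest entries of $w$ lie in $\mathcal N$, then $(w,\zeta)\in S_i$ for every $\zeta\in\mathcal N$. Lemma 1 therefore shows that $[d_1]$ is constant on $S_{i-1}$. Applying the induction hypothesis to $d_1$ completes the proof. ∎

**Lemma 5.** *Let $A$ be in standard form with $q\geq1$ and $\Lambda$ nonsingular, and let $b(F)$ be a polynomial row vector. If $bG$ has no power above $F^q$ in the columns for $y$, and no positive power in the column for $r$, then $b=0$.*

*Proof.* Otherwise let $b$ have degree $n$ and leading coefficient $(b',b'')\neq0$, with $b''$ scalar. The coefficient of $F^{n+q+1}$ in the columns for $y$ is $b'\Lambda$, so $b'=0$. The coefficient of $F^{n+1}$ in the column for $r$ is then $b''/\sigma$, so $b''=0$. This is a contradiction. ∎

### A.3 Proof of Theorem 1

For a state or part of a state, a superscript $\kappa$ means that every negative shadow rate is multiplied by $\kappa$.

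*Sufficiency.* Given (5), put $O=C(0)$. Since $E_t\varepsilon_{t+n}=0$ for $n\ge1$, the process $Z_t^\kappa$ solves (4) with coefficients $\widetilde A$, intercept $C(1)c$ and shocks $O\varepsilon_t$. Its decision rule is $\widetilde f(Ov,w^\kappa)=f(v,w)^\kappa$, and it has the same observables.

*Necessity.* Let a second structure, marked by tildes, be observationally equivalent. Fact (a) applies to it as well. Square brackets always refer to the true structure.

*Step 1: the shocks away from the bound.* Put $B=A_{-p}^Y$ and $\widetilde B=\widetilde A_{-p}^Y$. States in $S_p$ are observed, so (8) gives

$$\phi\big(h(Z,w)+B\zeta\big)J(Z,w)=\widetilde\phi\big(\widetilde h(Z,w)+\widetilde B\zeta\big)\widetilde J(Z,w)$$

for almost all $(Z,w,\zeta)\in\mathcal N^{p+1}$. For almost every $(Z,w)\in S_p$, analyticity extends this to all $\zeta\in\mathbb R^k$.

The left side is integrable in $\zeta$, so $\widetilde B$ is nonsingular. After normalization, the two sides are the densities of $B^{-1}(\varepsilon_t-h)$ and $\widetilde B^{-1}(\widetilde\varepsilon_t-\widetilde h)$. Put $O=\widetilde BB^{-1}$. Comparing first the means and then the centered laws gives

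$$\widetilde h=Oh\ \text{ on }S_p,\qquad \widetilde\varepsilon_t\overset{d}{=}O\varepsilon_t.$$

Both shocks have identity covariance, so $O$ is orthogonal.

Let $Q_s$ be the law of $(Y_t,Y_{t+1},\dots)$ given $s_t=s$. If $\psi$ is a Lipschitz function of finitely many dates, its integral $Q_s\psi$ is Lipschitz in $s$. Since states in $S_p$ are observed, $\widetilde Q_s=Q_s$ on $S_p$.

*Step 2: the coefficients on observables.* Let $\widetilde H^\circ$ be $\widetilde H$ with its last column set to zero. On $S_p$, current and lagged gaps vanish and the two structures make the same forecasts of $Y$. Hence $[\widetilde H^\circ]=\widetilde h+\widetilde c$ there, and $[\widetilde H^\circ-OH]$ is constant on $S_p$.

By Lemma 4, $\widetilde H^\circ-OH$ equals $C_1(F)FA$, for a matrix polynomial $C_1$, plus terms in current and lagged gaps. Put

$$C=O+FC_1,\qquad A^\dagger=CA.$$

Then $A^\dagger$ has the same first $k$ columns as $\widetilde A$, and its last column has no leads. Moreover $A^\dagger_{-p}=OA_{-p}$, and

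$$[A^\dagger-A^\dagger_{-p}F^{-p}]=Oh+C(1)c.\tag{9}$$

Let $\widetilde a_j$ and $a_j^\dagger$ be the coefficients on $\nu_{t-j}$ in $\widetilde A$ and $A^\dagger$. It remains to find $\kappa>0$ with $a_j^\dagger=\kappa\widetilde a_j$ for $0\le j\le p$.

*Step 3: the shadow rate.* I show by downward induction on $i$ that, for a suitable $\kappa$,

$$\widetilde Q_{s^\kappa}=Q_s\quad\text{for all }s\in S_i.\tag{10}$$

For $i=p$, this holds for every $\kappa$ by Step 1.

Assume (10) for some $i\ge1$, and take $w$ whose $i-1$ oldest entries lie in $\mathcal N$. For $v\in\mathbb R^k$, put

$$Z=f(v,w),\qquad \widetilde Z=\widetilde f(Ov,w^\kappa),\qquad g(v)=Q_{(Z,w)}\psi-\widetilde Q_{(\widetilde Z,w^\kappa)}\psi.$$

For $\zeta\in\mathcal N$, apply (10) at the state $(w,\zeta)$ to the function $\psi(Y_{t+1},Y_{t+2},\dots)$. This gives $E\,g(\varepsilon_t-B\zeta)=0$. By Assumption 2, $g=0$. Hence, for every $v$,

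$$\widetilde Q_{(\widetilde Z,w^\kappa)}=Q_{(Z,w)}.\tag{11}$$

In particular, the two states have the same current observables and the same forecasts of observables. Therefore $Z\in\mathcal N$ if and only if $\widetilde Z\in\mathcal N$.

Now use $\widetilde h(\widetilde Z,w^\kappa)=Ov=Oh(Z,w)$ together with (9). All terms in $Y$ cancel, leaving

$$\widetilde a_0\,\nu(\widetilde Z)-a_0^\dagger\,\nu(Z)+\sum_{j=1}^{p-1}(\kappa\widetilde a_j-a_j^\dagger)\,\nu(w^{(j)})=\widetilde c-C(1)c,\tag{12}$$

where $w^{(j)}$ is the $j$th lag in $w$. Taking $Z$ and all entries of $w$ in $\mathcal N$ shows that $\widetilde c=C(1)c$. For the given $w$, taking $Z\in\mathcal N$ shows that the sum in (12) vanishes. Consequently,

$$\widetilde a_0\,\nu(\widetilde Z)=a_0^\dagger\,\nu(Z)\quad\text{for all }v.$$

At the first stage, $i=p$, we have $w^\kappa=w$, so nothing yet depends on $\kappa$. Choose $v$ with $\nu(\widetilde Z)>0$. Since $\widetilde a_0\neq0$, we get $a_0^\dagger=\kappa\widetilde a_0$ for some $\kappa>0$. Fix this $\kappa$.

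At this stage and every later one, it follows that $\nu(\widetilde Z)=\kappa\nu(Z)$, that is, $\widetilde Z=Z^\kappa$. As $f(\cdot,w)$ is onto, (11) gives (10) for $i-1$.

At the last stage, $i=1$, the vector $w$ is arbitrary. The vanishing of the sum in (12) gives $a_j^\dagger=\kappa\widetilde a_j$ for $1\le j\le p-1$. We also obtain $\widetilde h(s^\kappa)=Oh(s)$ for every $s$.

*Step 4: the oldest lag.* Take any state $(w,\zeta)$. By (10) with $i=0$, the density of $Y_{t+1}$ on $\mathcal N$ is the same in the two structures. By (8) and the last identity of Step 3,

$$\phi\big(v-m(\zeta)\big)=\phi\big(v-O'\widetilde m(\zeta^\kappa)\big)$$

for $v$ in an open set, and hence for all $v$. Comparing means gives $\widetilde m(\zeta^\kappa)=Om(\zeta)$. Taking $\nu(\zeta)>0$ yields $\kappa\widetilde a_p=a_p^\dagger$. This proves (5). ∎

### A.4 Proofs of Corollaries 1 and 2

For Corollary 1, write $C=O+FC_1$ in (5). Then $C_1G=\widetilde AD_\kappa-OA$ has at most $q$ leads in $y$ and none in $r$. Lemma 5 gives $C_1=0$.

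Let $(o',o'')$ be the last row of $O$, with $o''$ scalar. The last equation of $\widetilde A$ has no leads, so $o'\Lambda=0$. Thus $o'=0$ and $o''=\pm1$. The coefficient on $r_t$ gives $o''=1$ and $\widetilde\sigma=\sigma$. The coefficient on $\nu_t$ then gives $\kappa=1$. Orthogonality makes $O$ block diagonal.

For Corollary 2, suppose first that only multiples of $e_k'$ qualify. Then the last row of $C$ is $\pm e_k'$, and the normalization again forces the plus sign and $\kappa=1$.

Conversely, suppose that some other $b$ qualifies. For small $\eta\ne0$, put

$$b_\eta(F)=\frac{e_k'+\eta b(F)}{|e_k'+\eta b(0)|}.$$

Take this as the last row of $C$. Choose constant rows for the rest of $C$ so that $C(0)$ is orthogonal. The row $b_\eta A$ has no leads, a positive coefficient on $r_t$ and a negative coefficient on $\nu_t$. A suitable $\kappa>0$ therefore puts $CAD_\kappa^{-1}$ in standard form.

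By Theorem 1, this structure is observationally equivalent to the true one. Its reaction function is different, because $b_\eta$ is not a multiple of $e_k'$ and $\det A^Y(F)$ is not identically zero. ∎

### A.5 Proof of Theorem 2

*Step 1.* With Normal shocks, (8) shows that

$$|\widetilde h(Z)-\widetilde m(\zeta)|^2-|h(Z)-m(\zeta)|^2\tag{13}$$

does not depend on $\zeta$, for $Z,\zeta\in\mathcal N$. Differencing in both arguments gives

$$\big(\widetilde h(Z)-\widetilde h(Z_1)\big)'\big(\widetilde m(\zeta)-\widetilde m(\zeta_1)\big)=\big(h(Z)-h(Z_1)\big)'\big(m(\zeta)-m(\zeta_1)\big).$$

The sets $h(\mathcal N)$ and $m(\mathcal N)$ are open. Choosing $k$ linearly independent differences of $m$ shows that $\widetilde h=Oh+\bar v$ on $\mathcal N$, for a nonsingular $O$ and a constant $\bar v$. The same identity then gives $\widetilde m=(O')^{-1}m+\bar v_1$ on $\mathcal N$.

Now (13) is a quadratic polynomial in $m$ that is constant on an open set. Its quadratic term shows that $O$ is orthogonal. Its linear term shows that $\bar v_1=\bar v$.

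*Step 2.* Note that $m=[M]-Nc$. As in Section A.3, both $[\widetilde H^\circ-OH]$ and $[\widetilde M^\circ-OM]$ are constant on $\mathcal N$, where the circle again sets the last column to zero. By Lemma 4, each of the two matrices is a polynomial multiple of $G$ plus a term in the current gap.

Both have at most $q$ leads in $y$ and none in $r$. By Lemma 5, the multiples are zero, so

$$\widetilde H^Y=OH^Y,\qquad \widetilde M^Y=OM^Y.$$

As in Section A.4, $O=\operatorname{diag}(O_1,1)$ and $\widetilde\sigma=\sigma$.

*Step 3.* Put $Z=f(v)$ and $\widetilde Z=\widetilde f(Ov+\bar v)$. The argument leading to (11), with $m(\zeta)$ in place of $-B\zeta$, gives $\widetilde Q_{\widetilde Z}=Q_Z$ for all $v$.

Let $a_0$ and $\widetilde a_0$ be the last columns of $A_0$ and $\widetilde A_0$. In the identity $\widetilde h(\widetilde Z)=Oh(Z)+\bar v$, the terms in $Y$ cancel. So $\widetilde a_0\nu(\widetilde Z)-Oa_0\nu(Z)$ is constant, and it is zero when $Z\in\mathcal N$. Its last element gives $\nu(\widetilde Z)=\nu(Z)$. Hence $\widetilde Z=Z$ and $\widetilde a_0=Oa_0$, which proves $\widetilde H=OH$.

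We now have $\widetilde Q_Z=Q_Z$ and $\widetilde h=Oh+\bar v$ everywhere. The argument of Step 4 in Section A.3 gives $\widetilde m=Om+\bar v$ everywhere. The terms in $Y$ cancel once more, and neither $M$ nor $\widetilde M$ has leads of the gap. Their last columns therefore agree up to $O$, which proves $\widetilde M=OM$. ∎

### A.6 Proof of Theorem 3

Taking expectations in (4) shows that $E_t[(F-1)\tau(F)F^pA(F)X_t]=0$. Since $\mathcal I_t$ is contained in the agents' information, the rows of $A$ are relations.

The rival process has the law of $D_\kappa X_t$ for some $\kappa>0$. By the same argument, the rows of $\widetilde AD_\kappa$ are relations for $X_t$. Lemma 3 gives $\widetilde AD_\kappa=C(F)A$ with $C$ a Laurent polynomial.

Assumption 1(i) excludes negative powers in $C$. Lemma 5, with $N=0$, excludes positive powers. So $C$ is constant. The rival reaction function has no leads, so the last row of $C$ is a multiple of $e_k'$. The normalizations of the reaction function and of its shock variance give $\kappa=1$ and make that multiple equal to one.

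Write the first $k-1$ rows of $C$ as $(K,K_1)$. The policy shock is a function of current and past values of $X_t$. In its covariance with the other shocks, forecasts can therefore be replaced by realizations, so that covariance is determined by the coefficients and the law of $\{X_t\}$. It is zero in the true process, and hence equals $K_1$ in the rival. Thus $K_1=0$.

For the last claim, put $g_j=E(x_{t+j}\mid\mathcal I_t)$ and suppose that (7) fails. Let $n$ be the first index for which $g_n$ is a linear combination of $g_0,\dots,g_{n-1}$. By stationarity and iterated expectations, the same recursion holds at all later horizons. Every $g_j$ is therefore a combination of the linearly independent variables $g_0,\dots,g_{n-1}$.

The coefficients are bounded uniformly in $j$, because $E|g_j|=Ex_t$. On the event that $g_0,\dots,g_{n-1}<\eta$, we thus have $g_j\le K_2\eta$ for all $j$, where $K_2$ does not depend on $\eta$. By the mean ergodic theorem, the averages of the $g_j$ converge in $L^1$ to $Ex_t$. The event has positive probability, so $Ex_t\le K_2\eta$ for every $\eta>0$. This contradicts $Ex_t>0$. ∎
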